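# Naive Sort tracks a drifting ranking from noisy comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online learning of a ranking that changes over time, from pairwise comparisons that may be wrong. The simplest learner, Naive Sort, compares two random neighbours in its list and orders them as reported. Giakkoupis, Kiwi and Los (FOCS 2024) proved that it is optimal when comparisons are exact, and left the noisy case open.

We settle this problem for every noise level. If a comparison errs with probability at most $(1-\gamma)/2$ and there are $b\ge1$ random local changes per comparison, Naive Sort keeps expected total deviation $O(nb/\gamma)$ and, with high probability, maximum deviation $O((b/\gamma)\log n)$. Both rates are tight for this learner. Comparing items up to $\sqrt b$ positions apart replaces $b$ by $\sqrt b$ in both bounds, still with no memory beyond the list.

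## 1 INTRODUCTION

In ranking from pairwise comparisons, a learner has to order $n$ items by asking which of two items is preferred. The answers come from votes, matches or user tests, so some of them are wrong. For a fixed true ranking this problem has a long history (Feige et al., 1994; Braverman and Mossel, 2009).

Preferences also change while they are being measured. In the evolving data model of Anagnostopoulos et al. (2011), each comparison is followed by $b$ hidden random changes to the true ranking. The learner has to keep its list close to the current ranking at all times. Its error is measured by the sum and by the maximum of the displacements of the items, called the total and the maximum deviation.

**Motivation.** Naive Sort stores only its list. It compares a random adjacent pair and puts it in the reported order. Its behaviour is understood under either source of error alone. With noise and no drift, it is the biased card shuffle (Benjamini et al., 2005), whose stationary law is a Mallows model centred at the true ranking. With drift and no noise, Giakkoupis et al. (2024) proved total deviation $O(n)$ for constant $b$, and maximum deviation $O(b\log n)$ for general $b$. They raised the combination of drift and noise as an open problem, noting that their analysis does not work there.

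The combination removes the main tool from each side. The stationary law is no longer Mallows, and a sorting step can now make the list worse.

**Contributions.** We analyze the more general learner that compares items at most $r$ positions apart, so Naive Sort is the case $r=1$. Let comparisons err with probability at most $f=(1-\gamma)/2$. The error is governed by the single scale

$$L=\frac1\gamma\Big(r+\frac br\Big).$$

- We prove that deviations have exponential tails at scale $L$. The total deviation is $O(nL)$ in expectation, and with high probability when $L\le n^{1/5}$. The maximum deviation is $O(L\log n)$ with high probability. For $r=1$ and any constants $b$ and $f<1/2$, this gives the bounds $O(n)$ and $O(\log n)$ of Giakkoupis et al., in their full drift model. The error probabilities may depend on the pair and on the whole past.
- We prove matching lower bounds for $r\le\sqrt b$ and $L\le n^{1/5}$. In particular, the total deviation of Naive Sort is $\Theta(nb/\gamma)$. To our knowledge, its dependence on $b$ was not known even without noise.
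- We show that $r=\lfloor\sqrt b\rfloor$ improves both rates by a factor of order $\sqrt b$, and that the upper bounds survive an additional slow adversarial drift.

**Related work.** With exact comparisons and constant $b$, Anagnostopoulos et al. (2011) obtained total deviation $O(n\log\log n)$ and proved that every learner suffers $\Omega(n)$. Besa et al. (2018) reached $O(n)$ for $b=1$ with insertion sort. Alpay and Sarioglu (2026) study certified rank maintenance under drift, also with exact comparisons. Gavenčiak et al. (2019) studied the noisy learner of range $r$ on a fixed ranking.

The closest work is that of Giakkoupis et al. (2024), and we borrow two of its ideas. One is to separate sorting from drift through an auxiliary permutation. The other is to pass from large deviations to small ones in phases. Our auxiliary permutation is a drift-free copy of the learner that makes the same mistakes. We control it through the exponential of a height function. For nearest-neighbour exclusion this device is due to Gärtner (1988), and it was used for mixing times by Levin and Peres (2016) and Labbé and Lacoin (2019). We prove a version for every range and for history-dependent noise.

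Section 2 defines the model. Section 3 proves the upper and lower bounds and selects $r$. Section 4 adds adversarial drift, and Section 5 concludes.

## 2 PRELIMINARIES AND NOTATION

Let $n\ge2$. The state is a permutation $\pi$ of $[n]$, where $\pi(x)$ is the true rank of the item in position $x$ of the list. For $k\ge0$, the deviation in excess of $k$ is

$$G(\pi,k)=\sum_{x=1}^n\big(|\pi(x)-x|-k\big)_+ .$$

The total deviation is $\operatorname{tdev}(\pi)=G(\pi,0)$, and the maximum deviation is $\operatorname{mdev}(\pi)=\max_x|\pi(x)-x|$. The Kendall distance between the list and the truth lies between $\operatorname{tdev}/2$ and $\operatorname{tdev}$ (Diaconis and Graham, 1977).

An *ascending* (*descending*) *comparator* on positions $z<z'$ puts those two entries of a vector in increasing (decreasing) order.

### 2.1 Modeling noise and drift

Round $t\ge1$ consists of one sorting step followed by $b_t$ evolution steps. The numbers $b_t$ are fixed in advance, and any $n$ consecutive ones sum to at most $bn$, where $b\ge 0$. We write $\pi_t$ for the state after round $t$. The initial state is arbitrary, and $\Delta=\operatorname{mdev}(\pi_0)$.

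A *sorting step* of range $r\in[n-1]$ picks a pair of positions $z<z'\le z+r$ uniformly, independently of the past. The number $P$ of such pairs satisfies $nr/2\le P\le nr$. The two items are compared and placed in the reported order. Thus a correct answer applies the ascending comparator to $\pi$, and a wrong answer applies the descending one. Given the past and the pair, the answer is wrong with probability at most $f=(1-\gamma)/2$, where $\gamma\in(0,1]$.

An *evolution step* permutes the true ranks at random. We assume that there is a constant $K\ge1$ for which the following two conditions hold, given the past.

- **(D1)** If an item moves from rank $y$ to the random rank $y'$, then for all $v\in[1,n]$ and $0<\lambda\le1/K$,
$$\mathbb E\cosh\lambda(y'-v)\le(1+K\lambda^2/n)\cosh\lambda(y-v).$$
- **(D2)** The sum $V$ of $|y'-y|$ over all items satisfies $\mathbb Ee^{V/K}\le2$.

Throughout, $C$ and $c$ are positive constants that depend only on $K$ and may change between lines.

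These conditions cover both drift models mentioned above. A *random adjacent swap* exchanges the ranks $j$ and $j+1$ for a uniform $j\in[n-1]$ (Anagnostopoulos et al., 2011). A *local rank perturbation* draws a uniform $j\in[n]$ and an independent integer $\zeta$ from a fixed centred law with a finite exponential moment of $|\zeta|$. It moves the item of rank $j$ to rank $j+\zeta$, clipped to $[1,n]$, and shifts the items it passes by one (Giakkoupis et al., 2024).

**Lemma 1.** *Local rank perturbations satisfy (D1) and (D2) with $K$ depending only on the law of $\zeta$. Random adjacent swaps satisfy them with an absolute $K$.*

*Proof.* For a perturbation, $V\le2|\zeta|$, which gives (D2). Put $\xi=y'-y$ and $w(a)=\mathbb E(|\zeta|-a)_+$, so that $a\,w(a)\le\mathbb E\zeta^2/4$ for $a\ge 0$. Adding the item's own move to the shifts caused by the others gives

$$n\,\mathbb E\xi=\mathbb E\min(|\zeta|,n-y)-\mathbb E\min(|\zeta|,y-1)=w(y-1)-w(n-y).$$

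Likewise, $n\,\mathbb E[\xi^2e^{\lambda|\xi|}]\le\mathbb E[\zeta^2e^{\lambda|\zeta|}]+e^\lambda\mathbb E|\zeta|$, which is bounded for small $\lambda$. With $z=y-v$,

$$\frac{\cosh\lambda(z+\xi)}{\cosh\lambda z}\le1+\lambda\xi\tanh\lambda z+\lambda^2\xi^2e^{\lambda|\xi|}.$$

Since $-\lambda(n-y)\le\tanh\lambda z\le\lambda(y-1)$, the middle term has mean at most $\lambda^2\mathbb E\zeta^2/(2n)$. This proves (D1).

An adjacent swap is the perturbation with uniform $\zeta=\pm1$, conditioned on changing the ranking. The conditioning multiplies expected changes by $n/(n-1)\le2$. ∎

## 3 NAIVE SORT UNDER NOISE AND DRIFT

We compare $\pi_t$ with a *shadow* permutation $u_t$. The shadow starts at an earlier round, receives the same ascending and descending comparators as $\pi$, and ignores the evolution steps. The first lemma shows that comparisons, right or wrong, never separate the two.

**Lemma 2.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex and $v,u\in\mathbb R^n$. Applying the same comparator to both vectors does not increase $\sum_x\varphi(v(x)-u(x))$. Neither does sorting both vectors.*

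*Proof.* This is the classical rearrangement inequality. Let the two entries be $a\ge a'$ in $v$ and $d\ge d'$ in $u$. After either comparator, $a$ faces $d$. The numbers $a-d$ and $a'-d'$ lie between $a'-d$ and $a-d'$, and both pairs have the same sum. By convexity,

$$\varphi(a-d)+\varphi(a'-d')\le\varphi(a-d')+\varphi(a'-d).$$

Sorting can be performed by a fixed sequence of ascending comparators, which gives the second claim. ∎

The next lemma lets us start the shadow with no large deviations.

**Lemma 3.** *For every permutation $\pi$ and $D\ge0$ there is a permutation $u$ with $\operatorname{mdev}(u)\le2D$ and $\|\pi-u\|_1\le2G(\pi,D)$.*

*Proof.* Let $v(x)$ be the point of $[x-D,x+D]$ nearest to $\pi(x)$, so $\|\pi-v\|_1=G(\pi,D)$. Let $\bar v$ be $v$ sorted increasingly, and choose a permutation $u$ with $v(x)=\bar v(u(x))$.

Lemma 2 for $(v,\pi)$ and $\varphi=|\cdot|$ gives $\|v-u\|_1=\sum_i|\bar v(i)-i|\le G(\pi,D)$. Lemma 2 for $(v,\mathrm{id})$ and $\varphi=(|\cdot|-D)_+$ gives $|\bar v(i)-i|\le D$ for all $i$, that is, $\|v-u\|_\infty\le D$. Both claims follow from the triangle inequality. ∎

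We now measure how fast the shadow sorts itself. Extend $u$ to $\mathbb Z$ by $u(z)=z$ outside $[n]$. For $y\in[n-1]$ and $x\in\mathbb Z$, define the height

$$H_y(x)=\#\{z\le x:u(z)>y\}+\#\{z>x:u(z)\le y\}.$$

The second count minus the first equals $y-x$. Hence $H_y(x)=|x-y|+2h_y(x)$, where $h_y(x)$ is the first count for $x\le y$ and the second for $x\ge y$. The function $h_y$ has finite support and does not increase as $x$ moves away from $y$. Set

$$\theta=\frac{\gamma}{64r},\qquad W_y(u)=\theta\sum_{x\in\mathbb Z}\big(e^{\theta H_y(x)}-e^{\theta|x-y|}\big).$$

Note that $r\le1/\theta\le64L$.

**Lemma 4.** *For every permutation $u$:*

1. *$G(u,m)\le\theta^{-1}\sum_y\log\big(1+2e^{-\theta m}W_y(u)\big)$ for every integer $m\ge1/\theta$;*
2. *$\operatorname{mdev}(u)\le\theta^{-1}\log\big(1+\max_yW_y(u)/\theta\big)$;*
3. *$W_y(u)\le e^{3\theta\operatorname{mdev}(u)}$ for every $y$.*

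*Proof.* Let $m\ge0$ be an integer. Counting the pairs $(z,y)$ with $z+m\le y<u(z)$ or $u(z)\le y<z-m$ gives

$$G(u,m)=\sum_y\big(h_y(y-m)+h_y(y+m)\big).$$

By the monotonicity of $h_y$, for either sign,

$$W_y(u)\ge\big(e^{2\theta h_y(y\pm m)}-1\big)\,\theta\sum_{j=0}^me^{\theta j}.\tag{1}$$

If $\theta m\ge1$, then $\theta\sum_{j=0}^me^{\theta j}\ge e^{\theta m}-1\ge e^{\theta m}/2$. This proves part 1.

Let $D=\operatorname{mdev}(u)$. The other parts are trivial if $D=0$. Otherwise $G(u,D-1)>0$, so $h_y(y\pm(D-1))\ge1$ for some $y$ and some sign. Then (1) gives $W_y\ge\theta(e^{\theta D}-1)$, which is part 2.

Suppose that $h_y(x)\ge1$. Among the items counted by $h_y(x)$, the one whose rank is farthest from $y$ has deviation at least $|x-y|+h_y(x)$. So $|x-y|<D$ and $H_y(x)\le2D$. Hence $W_y\le2\theta De^{2\theta D}\le e^{3\theta D}$. ∎

**Lemma 5.** *There is $\kappa\in[\theta\gamma r/(384n),\,1]$ such that, if a sorting step turns the shadow $u$ into $u'$, then for every $y$,*

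$$\mathbb E[W_y(u')\mid\text{past}]\le(1-\kappa)W_y(u)+36\kappa .$$

*Proof.* Fix $y$, and write $H=H_y$ and $Z=e^{\theta H}$. Give position $z$ the sign $\varepsilon_z=H(z)-H(z-1)$, which is $+1$ if $u(z)>y$ and $-1$ otherwise. Define

$$\mathcal AZ(x)=\frac12\sum_{\ell=1}^r\big(Z(x+\ell)+Z(x-\ell)-2Z(x)\big),\qquad\mu=\sum_{\ell=1}^r(\cosh\theta\ell-1).$$

Then $\theta^2r^3/6\le\mu\le r$. All expectations below are conditional on the past.

*Step 1: the change at one site.* Fix $x$. Call a pair of integers *crossing* if $z\le x<z'\le z+r$. Let $N^+$ and $N^-$ count the crossing pairs with signs $(-,+)$ and $(+,-)$, and let $N=N^++N^-$.

A descending comparator on a pair of the first type raises $H(x)$ by 2. An ascending comparator on a pair of the second type lowers it by 2. Nothing else changes $H(x)$, and all pairs of the second type lie in $[n]$. Therefore

$$\begin{aligned}P\,\mathbb E[Z'(x)-Z(x)]&\le Z(x)\big[f(e^{2\theta}-1)N^+-(1-f)(1-e^{-2\theta})N^-\big]\\&\le Z(x)\big[\theta(N^+-N^-)-\gamma\theta N/2\big].\end{aligned}\tag{2}$$

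The second line uses $e^{2\theta}-1\le2\theta(1+2\theta)$, $1-e^{-2\theta}\ge2\theta(1-\theta)$ and $\theta\le\gamma/64$.

Put $\alpha_\ell=H(x+\ell)-H(x)$ and $\beta_\ell=H(x-\ell)-H(x)$. The crossing pairs of length $\ell$ have left endpoints $(x-\ell,x]$ and right endpoints $(x,x+\ell]$. Summing $(\varepsilon_{z'}-\varepsilon_z)/2$ over all crossing pairs gives $N^+-N^-=\frac12\sum_\ell(\alpha_\ell+\beta_\ell)$. With $\psi(a)=e^a-1-a$, it follows that

$$\frac{\mathcal AZ(x)}{Z(x)}=\theta(N^+-N^-)+\frac12\sum_{\ell=1}^r\big(\psi(\theta\alpha_\ell)+\psi(\theta\beta_\ell)\big).\tag{3}$$

*Step 2: if $N$ is small, the signs near $x$ are almost constant.* Let $m=\lceil r/2\rceil$, and call $(x-m,x]$ and $(x,x+m]$ the left and right cores. Every pair with one site in each core is crossing, and every crossing pair meets a core.

Some site of the right core differs in sign from at most $N/m$ sites of the left core. Let $\varepsilon$ be its sign, and call the sites of sign $-\varepsilon$ *exceptional*. The right core has at most $2N/m$ exceptional sites. Indeed, if at most half of the left core is exceptional, each of them lies in at least $m/2$ of the $N$ pairs. Otherwise $m/2<N/m$, and the bound is trivial.

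Thus the cores contain at most $3N/m$ exceptional sites, each in at most $r\le2m$ crossing pairs. So at most $6N$ crossing pairs have two exceptional endpoints, and exactly $N$ have one. Counting endpoints,

$$\sum_{\ell=1}^r\big(|\alpha_\ell-\varepsilon\ell|+|\beta_\ell+\varepsilon\ell|\big)\le2(12N+N)=26N.$$

The function $\psi$ is $2\theta r$-Lipschitz on $[-\theta r,\theta r]$. Hence the last term of (3) is at least $\mu-26\theta^2rN\ge\mu-\gamma\theta N/2$. Together with (2), this gives

$$P\,\mathbb E[Z'(x)-Z(x)]\le\mathcal AZ(x)-\mu Z(x).\tag{4}$$

*Step 3: summing over $x$.* Let $Z_0(x)=e^{\theta|x-y|}$. If $|x-y|\ge r$, then $\mathcal AZ_0(x)=\mu Z_0(x)$. At each of the other $2r-1$ sites, $\mathcal AZ_0(x)\le r(e^{2\theta r}-1)\le3\theta r^2$. Thus

$$\sum_x(\mathcal AZ_0-\mu Z_0)(x)\le6\theta r^3\le36\mu/\theta.$$

Since $Z-Z_0$ has finite support, $\sum_x\mathcal A(Z-Z_0)(x)=0$. Summing (4) and multiplying by $\theta$ yields $P\,\mathbb E[W_y(u')-W_y(u)]\le-\mu W_y(u)+36\mu$. Take $\kappa=\mu/P$, which lies between $\theta^2r^2/(6n)=\theta\gamma r/(384n)$ and $1$. ∎

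### 3.1 Deviation on average

Let $\tau=\lceil5000\,n/(\gamma r)\rceil$, so that $\kappa\tau\ge12\theta$. In $\tau k$ rounds the shadow forgets initial deviations of order $k$, while the drift moves an item by about $\sqrt{kL}$. The next lemma uses this to bound the excess over $k$ by an earlier excess over $2k$.

**Lemma 6.** *Let $k\ge128L$ be an even integer. If $t\ge\tau k$, there is a random variable $R_{t,k}$ of mean zero such that*

$$G(\pi_t,k)\le2\,G(\pi_{t-\tau k},2k)+CnL\,e^{-ck/L}+R_{t,k}.\tag{5}$$

*If $t<\tau k$ and $k\ge12\Delta$, the same holds without the first term on the right. In both cases, if $L\le n$ and $p\ge\max(2,\log n)$, then*

$$\|R_{t,k}\|_{L^p}\le Cp\sqrt{nLk}\,(k+Lp)^2.\tag{6}$$

*Proof.* In the first case, start the shadow at round $s=t-\tau k$, using Lemma 3 for $\pi_s$ with $D=2k$. Then $\|\pi_s-u_s\|_1\le2G(\pi_s,2k)$, and $W_y(u_s)\le e^{12\theta k}$ by Lemma 4. In the second case, take $s=0$ and $u_0=\pi_0$, so that $W_y(u_0)\le e^{\theta k/4}$. Put $\rho_j=(1-\kappa)^{t-j}$ for $s\le j\le t$. In both cases $\rho_sW_y(u_s)\le e^{\theta k/4}$. The triangle inequality gives

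$$G(\pi_t,k)\le G(u_t,k/2)+\sum_x\big(|\pi_t(x)-u_t(x)|-k/2\big)_+ .\tag{7}$$

*The shadow.* Define

$$\Phi_j=\frac1\theta\sum_y\log\Big(1+2e^{-\theta k/2}\big[\rho_jW_y(u_j)+36(1-\rho_j)\big]\Big).$$

Each square bracket is a nonnegative supermartingale by Lemma 5. By Jensen's inequality, so is $\Phi$. Since $\theta k/2\ge1$, Lemma 4 gives $G(u_t,k/2)\le\Phi_t$. At the start,

$$\Phi_s\le74\,n\,\theta^{-1}e^{-\theta k/4}\le CnLe^{-ck/L}.$$

*The distance to the shadow.* Let $\lambda=1/(10^5KL)$ and

$$\varphi_A(z)=\lambda^{-1}\log(1+A\cosh\lambda z).$$

This function is convex and 1-Lipschitz, and $\varphi_A(z)\le|z|+A/\lambda$. If $A\ge2e^{-\lambda k/2}$, then also $\varphi_A(z)\ge(|z|-k/2)_+$.

Start with $A=2e^{-\lambda k/4}$ at round $s$, and divide $A$ by $1+K\lambda^2/n$ at each evolution step. Let $\Psi=\sum_x\varphi_A(\pi(x)-u(x))$, with the current values of $A$, $\pi$ and $u$. A sorting step does not increase $\Psi$, by Lemma 2. An evolution step does not increase it in conditional expectation, by (D1) and Jensen's inequality.

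Since $\tau k\ge n$, there are at most $2b\tau k$ evolution steps in rounds $s+1,\dots,t$. Also $b\tau/n\le5001L$. So $\log A$ falls in total by at most

$$2K\lambda^2b\tau k/n\le\lambda k/8.\tag{8}$$

Hence $\Psi_t$ bounds the last sum in (7). At the start, $\Psi_s\le\|\pi_s-u_s\|_1+2n\lambda^{-1}e^{-\lambda k/4}$.

Take the increments of $\Phi$ at sorting steps and of $\Psi$ at evolution steps, and subtract from each its conditional mean. Let $R_{t,k}$ be the sum of these martingale differences. Then $\Phi_t+\Psi_t\le\Phi_s+\Psi_s+R_{t,k}$, and (5) follows from (7).

*The moments of $R_{t,k}$.* The changes in $A$ and $\rho_j$ are deterministic. So the $L^p$ norm of each martingale difference is at most twice that of the change caused by updating the permutations alone. In an evolution step this change is at most $V$, and $\|V\|_{L^p}\le Cp$ by (D2).

For sorting steps, put

$$\Xi_j=\theta^{-1}\log\Big(73+2\sum_yW_y(u_j)/\theta\Big).$$

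This bounds $r$, $\operatorname{mdev}(u_j)$, and every summand of $\Phi$ evaluated at $u_j$. Exchanging two entries of $u_j$ affects only the indices $y$ between their values, of which there are at most $2\operatorname{mdev}(u_j)+r$. The change is therefore at most $3\,\Xi_j\max(\Xi_j,\Xi_{j+1})$.

Lemma 5 gives $\mathbb Ee^{\theta\Xi_j}\le73+2n(e^{12\theta k}+36)/\theta$. Integrating the resulting exponential tail gives $\|\Xi_j\|_{L^{2p}}\le C(k+Lp)$.

Thus $R_{t,k}$ is a sum of at most $(1+2b)\tau k\le CnLk$ martingale differences $X_i$, each with $\|X_i\|_{L^p}\le C(k+Lp)^2$. For $p\ge2$, the square function inequality of Burkholder (1988) and Minkowski's inequality give

$$\Big\|\sum_iX_i\Big\|_{L^p}\le(p-1)\Big\|\Big(\sum_iX_i^2\Big)^{1/2}\Big\|_{L^p}\le p\Big(\sum_i\|X_i\|_{L^p}^2\Big)^{1/2}.$$

This proves (6). ∎

**Theorem 7.** *For every $t\ge24\tau\Delta$ and every $k\ge0$,*

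$$\mathbb E\,G(\pi_t,k)\le CnL\,e^{-ck/L}.\tag{9}$$

*In particular, $\mathbb E\operatorname{tdev}(\pi_t)\le CnL$.*

*Proof.* We first prove (9) for all $t\ge0$ and all even $k\ge128L$ such that

$$t/\tau+k\ge24\Delta.\tag{10}$$

Put $k_i=2^ik$ and $t_i=t-\tau(k_i-k)$. Then $t_{i+1}=t_i-\tau k_i$, and $t_i/\tau+k_i$ does not depend on $i$. Let $J$ be the first index with $t_J<\tau k_J$. Then $t_J\ge0$, and (10) gives $k_J\ge12\Delta$.

Apply the first case of Lemma 6 for $i<J$ and the second case for $i=J$. Taking expectations,

$$\mathbb E\,G(\pi_t,k)\le CnL\sum_{i\ge0}2^ie^{-c2^ik/L}\le CnL\,e^{-ck/L},$$

where the last step uses $k/L\ge128$.

If $t\ge24\tau\Delta$, then (10) holds for every $k$. Let $\underline k$ be the least even integer that is at least $128L$. For $k\ge\underline k$, round $k$ down to an even integer. For $k<\underline k$, use $G(\pi,k)\le n\underline k+G(\pi,\underline k)$. ∎

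The waiting time is $O(n\Delta/(\gamma r))$ rounds, and at most $O(n^2/(\gamma r))$ from any list. The same bound gives the time to recover from an abrupt change that leaves maximum deviation $\Delta$. Since $b_t$ may be lowered without leaving the model, the conclusions also hold after each individual step of round $t$.

### 3.2 Deviation with high probability

The maximum deviation follows from Markov's inequality. For the total deviation we keep the martingale terms in the recursion.

**Theorem 8.** *For every $a\ge1$ there is $C_a$, depending only on $a$ and $K$, such that for all $t\ge24\tau\Delta$,*

$$\Pr\big(\operatorname{mdev}(\pi_t)>C_aL\log n\big)\le n^{-a}.$$

*If $L\le n^{1/5}$, then also*

$$\Pr\big(\operatorname{tdev}(\pi_t)>C_anL\big)\le n^{-a}.$$

*Proof.* We may assume $L\le n$, since otherwise the first claim is trivial. For an integer $k$, the event $\operatorname{mdev}(\pi)>k$ is the event $G(\pi,k)\ge1$. Choose an integer $k^*=O_a(L\log n)$ for which the right side of (9) is at most $n^{-a-1}$. Markov's inequality proves the first claim.

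For the second claim, run the recursion in the proof of Theorem 7 from $k_0=\underline k$. Stop at the first index $I$ with $k_I\ge k^*$. This gives

$$\operatorname{tdev}(\pi_t)\le CnL+\sum_{i<\min(I,J+1)}2^iR_{t_i,k_i}+2^IG(\pi_{t_I},k_I),$$

where the last term is absent if $J<I$. When it is present, $(t_I,k_I)$ satisfies (10), so it vanishes with probability at least $1-n^{-a-1}$.

Take $p=2+\log n$. In the middle sum, $k_i<k^*$ and $\sum_i2^i=O_a(\log n)$. By (6), its $L^p$ norm is $O_a(\sqrt n\,L^3\log^5n)$, which is $O_a(nL)$ because $L\le n^{1/5}$. The sum exceeds $e^{a+1}$ times this norm with probability at most $e^{-(a+1)p}\le n^{-a-1}$. A union bound completes the proof. ∎

For $r=1$ and constants $b\ge1$ and $f<1/2$, Theorem 8 and Lemma 1 resolve the problem of Giakkoupis et al. (2024). In this regime no learner does better than total deviation $\Omega(n)$ under random adjacent swaps, even with exact comparisons (Anagnostopoulos et al., 2011).

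### 3.3 Tightness and the best value of $r$

We now show that $L$ is the true scale of the error. The first part follows the squared deviation, a quantity that Gavenčiak et al. (2019) studied for a fixed ranking in the form of a weighted inversion count.

**Theorem 9.** *Suppose that every round has exactly $b\ge1$ random adjacent swaps, and that comparisons err independently with probability exactly $f$. Let $L\le n^{1/5}$, with $n$ larger than an absolute constant.*

1. *The long-run total deviation satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\operatorname{tdev}(\pi_t)\ge\frac n{4\gamma}\Big(\frac br+\frac{fr}3\Big).$$
*For $r\le\sqrt b$, this is at least $nL/8$.*
2. *If $r\le\sqrt b$, there is $T=O(nL\log n/(\gamma r))$ with the following property. In any given window of $T$ rounds, the maximum deviation exceeds $cL\log n$ at some step with probability $1-o(1)$.*

*Proof.* *Part 1.* Let $d(x)=\pi(x)-x$ and $Q=\sum_xd(x)^2$. For a pair $z<z'$, put $\ell=z'-z$ and $g=\pi(z')-\pi(z)=\ell+d(z')-d(z)$. Exchanging the pair changes $Q$ by $2\ell g$. Once the pair is selected, this happens with probability $f$ if $g>0$ and $1-f$ if $g<0$. The mean change is therefore

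$$\ell(g-\gamma|g|)\ge2f\ell^2+\ell\big(d(z')-d(z)\big)-\gamma\ell\big(|d(z)|+|d(z')|\big).$$

Over the pairs of length $\ell$, the differences $d(z')-d(z)$ telescope to at most $2\ell\operatorname{mdev}(\pi)$ in absolute value. Since $r\le n/2$, a sorting step changes $Q$ on average by at least

$$\frac{fr^2}3-\frac{4r^2\operatorname{mdev}(\pi)}n-\frac{4\gamma r\operatorname{tdev}(\pi)}n .$$

Swapping the ranks $j$ and $j+1$ changes $Q$ by $2(\pi^{-1}(j+1)-\pi^{-1}(j))$. This also telescopes, so its mean over $j$ is at least $2-4\operatorname{mdev}(\pi)/(n-1)$.

After the waiting time, Theorem 8 gives $\mathbb E\operatorname{mdev}\le CL\log n$ at every step. As $r\le L\le n^{1/5}$, both terms containing $\operatorname{mdev}$ have mean $o(1)$. Hence

$$\mathbb E[Q(\pi_{t+1})-Q(\pi_t)]\ge b+\frac{fr^2}3-\frac{4\gamma r}n\,\mathbb E\operatorname{tdev}(\pi_t).$$

Since $Q$ is bounded, the time average of the left side tends to zero. This proves the inequality. For $r\le\sqrt b$ we have $L\le2b/(\gamma r)$, which gives the bound $nL/8$.

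*Part 2.* Let $k=\lceil c_0L\log n\rceil$ for a small constant $c_0$, and let $T=\lfloor nk/(32\gamma r)\rfloor$. We first find an item whose true rank moves by $k$.

The middle half of the ranks contains at least $n^{3/4}$ disjoint intervals of $2k+1$ ranks. From the start of the window, consider an independent Poisson number of swaps with mean $bT/2$. With probability $1-o(1)$, all of them occur within the window. The swaps inside different intervals then form independent Poisson processes. Until it reaches an endpoint, the item that starts at the centre of an interval follows a continuous-time simple random walk. The mean number of jumps of this walk is $v=bT/(n-1)\ge kL/128$.

The unstopped walk ends at the difference of two independent Poisson variables of mean $v/2$. By the standard lower bound on Poisson tails, this difference is at least $k$ with probability at least $ce^{-Ck^2/v}$ whenever $1\le k\le128v$. For small $c_0$, that probability is at least $cn^{-1/2}$. So, with probability $1-o(1)$, some item reaches an endpoint of its interval.

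Condition on all the swaps and choose such an item. The selected pairs and the errors remain independent of this choice. While its list position lies in $(r,n-r]$, the item moves by each of $\pm1,\dots,\pm r$ with probability $f/P$ or $(1-f)/P$. Its displacement $\xi$ in one sorting step therefore satisfies

$$\big|\mathbb E[\xi\mid\text{past}]\big|\le2\gamma r/n,\qquad\mathbb E[\xi^2\mid\text{past}]\le4r^2/n.\tag{11}$$

Stop the position when it leaves $(r,n-r]$. Over $T$ rounds, the conditional means add up to at most $k/16$ and the variances to at most $kL/8=o(k^2)$. By Kolmogorov's maximal inequality, the stopped position moves by less than $k/2$ with probability $1-o(1)$.

Suppose that the maximum deviation stayed at most $k/4$. Then the position would remain in $(r,n-r]$ until the rank reached the endpoint, and would have moved by at least $k/2$ by then. So this event has probability $o(1)$. ∎

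By a union bound, Theorem 8 holds simultaneously at all steps of such a window after the waiting time. The two bounds on the maximum deviation therefore match.

The two terms of $L$ show the role of the range. A longer range corrects drift faster, which reduces $b/r$. It also makes each wrong answer more harmful, which increases $r$. Balancing them gives the following result.

**Corollary 10.** *Let $1\le b<n^2$ and $r=\lfloor\sqrt b\rfloor$. After the waiting time, the expected total deviation is $O(n\sqrt b/\gamma)$, and the maximum deviation is $O(\sqrt b\,\gamma^{-1}\log n)$ with high probability. In the setting of Theorem 9, with $f$ bounded away from zero, no range improves this total deviation by more than a constant factor.*

*Proof.* For this range, $L\le3\sqrt b/\gamma$, and Theorems 7 and 8 apply. For the last claim, use $b/r+fr/3\ge2\sqrt{fb/3}$ in Theorem 9. ∎

## 4 GENERALIZING THE DRIFT

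Condition (D1) describes changes with no systematic direction. We now also allow slow trends chosen against the learner. In an *adversarial step*, an adversary who knows the whole past swaps any collection of disjoint pairs of adjacent ranks. A single such step can move almost every item.

**Theorem 11.** *Theorems 7 and 8 remain true if, in addition to the evolution steps, an adversarial step occurs once every $16\tau=\Theta(n/(\gamma r))$ rounds.*

*Proof.* Only the treatment of $\Psi$ in Lemma 6 changes. The shadow ignores adversarial steps. Such a step multiplies each $\cosh\lambda(\pi(x)-u(x))$ by at most $e^\lambda$. We divide $A$ by $e^\lambda$ at that step, so $\Psi$ does not increase.

There are at most $k/16+1\le k/8$ adversarial steps in $\tau k$ rounds. Together with (8), this leaves $A\ge2e^{-\lambda k/2}$ at round $t$, which is all that the proof requires. ∎

This frequency has the right order. Take $b=0$, independent errors of probability $f$, and $r/\gamma=o(n)$. Let the adversary move one item from rank $\lceil n/4\rceil$ to rank $\lfloor3n/4\rfloor$, by one rank every $\lfloor n/(8\gamma r)\rfloor$ rounds. By (11) and Kolmogorov's inequality, its stopped list position moves by at most $n/8+o(n)$ in that time, with probability $1-o(1)$. As in Theorem 9, the maximum deviation must then exceed $n/8$ at some step.

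## 5 CONCLUSIONS

Naive Sort tracks a drifting ranking at every noise level below $1/2$, without repeating a comparison on purpose or storing an answer. Its error per item is of order $b/\gamma$, and a longer comparison range lowers this to $\sqrt b/\gamma$. The proof rests on the fact that a wrong comparison, like a correct one, cannot separate two lists that both receive it. Noise and drift can therefore be bounded separately, one scale at a time.

We have not optimized the constants. The high-probability bound on the total deviation and the lower bounds of Theorem 9 assume $L\le n^{1/5}$, while the other upper bounds hold for all parameters. Our noise model also excludes persistent errors, where a pair keeps returning the same wrong answer. Whether a memoryless learner can track a ranking under such errors remains open.
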